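# The Pathwise $H$-property of Graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graphon $W$ has the $H$-property if the graph $G_n$ sampled from it on $n$ nodes can be covered by disjoint cycles with probability tending to one. We let the sample grow one node at a time. We ask whether such a cover eventually exists at all times, and how much of it must be rebuilt when a node arrives. The first question obeys a zero-one law for every graphon. If $W$ satisfies a strict Hall condition and the reciprocal of its degree function is integrable, then almost surely all large $G_n$ have a cover. Otherwise, almost surely infinitely many have none. Suppose that $W$ is connected and satisfies both conditions. Then, almost surely for all large $n$, $G_n$ is Hamiltonian, and every Hamilton cycle of $G_{n-1}$ can be turned into one of $G_n$ with at most $(2+o(1))\log n/\log\log n$ new edges. The number of new edges is bounded on average. Over this class of graphons, the constant $2$ cannot be lowered. Line graphons with infinitely many steps show that the order $\log n/\log\log n$ is unavoidable however the cycles are chosen, and that the $H$-property does not imply its pathwise version.

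## 1 Introduction

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$, and it serves as a model for dense random graphs [1]. Motivated by structural stability and controllability, Belabbas, Chen and Başar [2] asked when a graph sampled from $W$ is likely to have a Hamiltonian decomposition, that is, a cover of its nodes by disjoint cycles. They called this the $H$-property. In [3] they established it for line graphons whose concentration vector is interior to the edge polytope. They also exhibited a borderline graphon for which the limiting probability is $1/2$.

Step-graphons have since been settled [4, 5], with rates of convergence in [6] and a directed version in [7]. For general graphons, the strongest result we know of is due to Garbe, Hladký and Piga [8]. They characterize when the sample is Hamiltonian with probability tending to one. Their three conditions are connectivity, the absence of a geometric obstruction to fractional perfect matchings, and the requirement that the points of degree at most $t$ have measure $o(t)$.

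These results concern one sample size at a time. The construction in [3] suggests a different question. It sweeps along the line, and the number of edges used between two consecutive blocks is forced: it is an alternating sum of block sizes. One extra node at the far end changes all of these sums, so the decomposition has to be altered along the whole line. We therefore ask: *as a sample grows, does it keep a Hamiltonian decomposition, and how many edges have to change when a node is added?*

We answer both parts. Theorem 1 characterizes the graphons whose samples eventually keep a decomposition. The degree condition of [8] is the tail condition in Feller's weak law of large numbers for the reciprocal degree. Ours is the condition in Kolmogorov's strong law, and the two classes of graphons differ. Theorem 2 bounds the number of edges that change, starting from an arbitrary Hamilton cycle, and Theorem 3 shows that the bound is sharp. The proofs do not use [8].

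Growing samples have been studied for block models with finitely many classes by Soprano-Loto, Jonckheere and Moyal [9]. Under the Hall-type condition of Mairesse and Moyal [10], they construct an irrevocable matching that is perfect infinitely often. We require a cover at every large time, and we allow revisions. Counting revisions is standard for online bipartite matching; see [11]. Chains of induced subgraphs with cycle covers, inside a single sample from a directed step-graphon, appear in [12]. Our tools are Pósa's rotations [13], the robust expansion of Kühn, Osthus and Treglown [14], and a variant of the shifted walks of Kelly, Kühn and Osthus [15].

Section 2 defines the growing sample and the pathwise $H$-property. Section 3 states the conditions and the results. Section 4 treats general graphons, and Section 5 treats line graphons and sharpness. Section 6 concludes.

## 2 The pathwise $H$-property

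Throughout, $\mu$ is Lebesgue measure and $W$ is taken to be Borel.

**Growing sample.** Draw coordinates $y_1,y_2,\ldots$ independently and uniformly from $[0,1]$. Given these, join the nodes $v_i$ and $v_j$ with probability $W(y_i,y_j)$, independently for all $i<j$. Let $G_n$ be the graph induced on $v_1,\ldots,v_n$. Each $G_n$ has the law used in [3], and $G_{n-1}=G_n-v_n$. We say that $v_i$ lies in a set $I\subseteq[0,1]$ if $y_i\in I$. "Almost surely" always means with probability one for the whole sequence.

**Decompositions.** Replace each edge of a graph $G$ by two opposite arcs. A *Hamiltonian decomposition* of $G$ is a family of disjoint directed cycles, two-cycles included, that covers all nodes. We forget the orientations and regard it as a $2$-regular spanning multigraph, in which a two-cycle is a double edge.

**Definition 1.** A graphon has the **$H$-property** [2] if the probability that $G_n$ has a Hamiltonian decomposition tends to one. It has the **pathwise $H$-property** if, almost surely, $G_n$ has a Hamiltonian decomposition for all sufficiently large $n$.

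**Definition 2.** Let $H$ and $H'$ be Hamiltonian decompositions of $G_{n-1}$ and $G_n$. The **rewiring cost** $\operatorname{cost}(H,H')$ is the number of undirected edges of $H'$ that are not in $H$, counted with multiplicity.

Since $H'$ has one more edge than $H$, the number of edges removed is $\operatorname{cost}(H,H')-1$.

## 3 Conditions and main results

### 3.1 Degrees and independent sets

**Definition 3.** The **degree function** of $W$ is $d(x):=\int_0^1W(x,y)\,dy$. A measurable set $I$ is **independent** if $W=0$ a.e. on $I\times I$. Its **neighborhood** is
$$N(I):=\Big\{y : \int_I W(x,y)\,dx>0\Big\}.$$
A measurable set $C$ is **closed** if $W=0$ a.e. on $C\times([0,1]\setminus C)$. The graphon is **connected** if every closed set has measure $0$ or $1$.

Costs will be expressed through the function
$$\ell(t):=\max\{k\in\mathbb N : k^k\le t\},\qquad t\ge1 .$$
We have $\ell(t)\le t$, and $\ell(t)\sim\log t/\log\log t$ as $t\to\infty$. Since $(k+1)^{k+1}\ge3k^k$ for $k\geq 1$, we also have $\ell(3t)\le\ell(t)+1$.

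### 3.2 Conditions for the pathwise $H$-property

**Condition A:** Every independent set $I$ of positive measure satisfies $\mu(N(I))>\mu(I)$.

**Condition B:** $\int_0^1 dx/d(x)<\infty$.

Condition A is the graphon form of the condition in [9, 10].

**Theorem 1.** *Let $W$ be any graphon.*

1. *If Conditions A and B hold, then $W$ has the pathwise $H$-property. If $W$ is also connected, then almost surely all sufficiently large $G_n$ are Hamiltonian.*
2. *If either condition fails, then almost surely infinitely many $G_n$ have no Hamiltonian decomposition.*

So the pathwise property is a zero-one property without exceptions. The borderline graphon of [3] violates Condition A with $I=[0,1/2)$, and it falls under item 2.

**Theorem 2.** *Let $W$ be connected and satisfy Conditions A and B. There is a constant $K=K(W)$ such that, almost surely, the following holds for all sufficiently large $n$. For every Hamilton cycle $H$ of $G_{n-1}$, there is a Hamilton cycle $H'$ of $G_n$ with*
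$$\operatorname{cost}(H,H')\le K+2\,\ell\big(1/d(y_n)\big).$$

Consider the rule that always moves to a cheapest Hamilton cycle of $G_n$, and restarts arbitrarily after a time at which there was none. It uses neither $W$, nor the coordinates, nor the future. Let $R_n$ be its cost at time $n$, with $R_n:=0$ when the cost is undefined.

**Corollary 1.** *Under the hypotheses of Theorem 2, almost surely*
$$\limsup_{n\to\infty}\frac{R_n}{\log n/\log\log n}\le2,\qquad \limsup_{n\to\infty}\frac1n\sum_{i\le n}R_i\le K+2\int_0^1\ell(1/d)\,d\mu<\infty .$$

**Corollary 2.** *A step-graphon with the $H$-property has the pathwise $H$-property. If it is also connected, then almost surely $R_n$ is eventually bounded by a constant depending only on $W$.*

The last theorem shows that these results are tight. Infinite line graphons are defined in Subsection 5.1.

**Theorem 3.** *Let $\varepsilon>0$.*

1. *There is an infinite line graphon that has the $H$-property but not the pathwise $H$-property.*
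2. *There is a connected infinite line graphon satisfying Conditions A and B with the following property. Almost surely, for infinitely many $n$, all Hamiltonian decompositions $H$ of $G_{n-1}$ and $H'$ of $G_n$ satisfy $\operatorname{cost}(H,H')\ge(1-\varepsilon)\ell(n)$.*
3. *There is a connected graphon satisfying Conditions A and B with the following property. Almost surely, for infinitely many $n$, the graph $G_{n-1}$ has a Hamilton cycle $H$ such that $\operatorname{cost}(H,H')\ge(2-\varepsilon)\ell(n)$ for every Hamiltonian decomposition $H'$ of $G_n$.*

## 4 The pathwise $H$-property for general graphons

We first deal with necessity. We then show that large samples have two expansion properties, and we derive the rewiring bound from these deterministically.

Besides the classical limit theorems, we use three facts.

- **Maximal inequality.** A nonnegative supermartingale started at $1$ ever reaches $a$ with probability at most $1/a$.
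- **Sampling lemma** [1, Lemma 10.16]. With probability at least $1-\exp(-n/(2\log n))$, the cut distance between $G_n$ and $W$ is at most $22/\sqrt{\log n}$. By the Borel–Cantelli lemma, this distance tends to zero almost surely.
- **Erdős's theorem** [16]. Fix $m$ and $c>0$, and let $n$ be large. Let $Q_1,\ldots,Q_m$ be disjoint subsets of $\{1,\ldots,n\}$. Then every subset of $Q_1\times\cdots\times Q_m$ with at least $cn^m$ elements contains a product $A_1\times\cdots\times A_m$ with $|A_s|=3$ for all $s$.

### 4.1 Necessity of the conditions

*Proof of item 2 of Theorem 1.* **Case 1: Condition A fails.** Let $I$ be independent, with $\mu(I)>0$ and $\mu(N(I))\le\mu(I)$. The set $I\cap N(I)$ is null. Almost surely, every neighbor of a node in $I$ lies in $N(I)$. Put
$$S_n:=\sum_{i\le n}\big(\mathbf 1_I(y_i)-\mathbf 1_{N(I)}(y_i)\big).\tag{1}$$
Following the cycles of a decomposition maps the nodes in $I$ injectively to nodes in $N(I)$. So $G_n$ has no decomposition when $S_n>0$. The steps of the random walk $S_n$ are bounded, have nonnegative mean, and are not identically zero. Hence $\limsup S_n=+\infty$ almost surely.

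**Case 2: Condition B fails.** Fix $\varepsilon>0$ and $m\geq 1$. Let $X$ count the indices $i\in[m,n]$ with $d(y_i)\le\varepsilon/i$. Let $Y$ count those among them for which $v_i$ has a neighbor in $G_i$.

Since
$$\sum_{i\ge1}\mu\{d\le\varepsilon/i\}=\int\lfloor\varepsilon/d\rfloor\,d\mu=\infty,$$
the mean $\lambda:=\mathbb EX$ tends to infinity with $n$. As $X$ is a sum of independent indicators, $\mathbb P(X\le\lambda/2)\le4/\lambda$.

Given $y_i$, the expected degree of $v_i$ in $G_i$ is $(i-1)d(y_i)$. Hence $\mathbb EY\le\varepsilon\lambda$, and $\mathbb P(Y\ge\lambda/2)\le2\varepsilon$. With probability at least $1-4/\lambda-2\varepsilon$ we therefore have $X>Y$, and then $v_i$ is isolated in $G_i$ for some $i\ge m$. Let $n\to\infty$ and then $\varepsilon\to0$. Since $m$ is arbitrary, almost surely $v_i$ is isolated in $G_i$ for infinitely many $i$. ∎

### 4.2 On the expansion of large samples

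**Definition 4.** Let $\eta,\nu\in(0,1/10)$. A graph $G$ on $n\ge1/\eta$ nodes, none of them isolated, is **$(\eta,\nu)$-good** if the following hold.

- **(P1)** For every set $X$ of at most $3\eta n$ nodes, $\sum_{v\in X}1/\deg v\le1/3$.
- **(P2)** For every set $X$ with $\eta n\le|X|\le(1-\eta)n$, at least $|X|+\nu n$ nodes have at least $\nu n$ neighbors in $X$.

Property (P2) is robust expansion in the sense of [14]. Property (P1) takes the place of a linear minimum degree.

**Proposition 1.** *Let $W$ be connected and satisfy Conditions A and B. There are $\eta,\nu$ such that almost surely, for all sufficiently large $n$, the graph $G_n$ is $(\eta,\nu)$-good and*
$$\deg_{G_n}v_i\ge n\,d(y_i)/3\qquad\text{for all }i\le n.\tag{2}$$

The proof needs a uniform version of Condition A. We obtain it by weak compactness, as is usual for matchings in graphons; compare [17].

**Lemma 1.** *Let $W$ be connected and satisfy Condition A. For every $\alpha>0$ there is $\delta>0$ such that $\int_{I\times J}W\ge\delta$ whenever $\mu(I),\mu(J)\ge\alpha$ and $\mu(I)+\mu(J)\ge1-\delta$.*

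*Proof.* Otherwise there are counterexamples $I_k,J_k$ for $\delta=1/k$. Along a subsequence, their indicators converge weakly in $L^2$ to functions $f,g$ with values in $[0,1]$. These satisfy $\int f,\int g\ge\alpha$ and $\int f+\int g\ge1$. The integral operator with kernel $W$ is compact, so $\iint f(x)W(x,y)g(y)\,dx\,dy=0$.

Put $I:=\{f>0\}$ and $J:=\{g>0\}$. Then $W=0$ a.e. on $I\times J$, and $\mu(I)+\mu(J)\ge1$. The set $I_0:=I\cap J$ is independent, and $N(I_0)$ meets $I\cup J$ in a null set. Therefore
$$\mu(N(I_0))\le1-\mu(I\cup J)=1-\mu(I)-\mu(J)+\mu(I_0)\le\mu(I_0).$$
By Condition A, $I_0$ is null. So $I$ and $J$ partition $[0,1]$ up to a null set, and $I$ is closed with $0<\mu(I)<1$. This contradicts connectedness. ∎

*Proof of Proposition 1.* **The bound (2).** Fix $i$, condition on $y_i$, and write $p:=d(y_i)$, which is almost surely positive. The indicators of the edges $v_iv_j$, $j\ne i$, are independent Bernoulli variables with parameter $p$. List them by increasing $j$, and let $B_m$ be the sum of the first $m$. Then $\deg_{G_n}v_i=B_{n-1}$ for $n\ge i$.

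Since $1-e^{-1}>5/8$, the process $\exp(-B_m+5mp/8)$ is a supermartingale. The maximal inequality gives
$$\mathbb P\big(B_m\le mp/2\text{ for some }m\ge i-1\ \big|\ y_i\big)\le e^{-(i-1)p/8}.$$
Taking expectations and summing over $i$ gives at most
$$\int\frac{d\mu}{1-e^{-d/8}}\le16\int\frac{d\mu}{d}<\infty.$$
Thus all but finitely many $i$ satisfy $\deg_{G_n}v_i>(n-1)d(y_i)/2$ for every $n\ge i$. The remaining $i$ satisfy it for large $n$, by the strong law of large numbers. This proves (2).

**Property (P1).** Choose $\Lambda\ge1$ with $\int_{\{1/d>\Lambda\}}d^{-1}\,d\mu<1/18$, and put $\eta:=1/(54\Lambda)$. By (2) and the strong law, for large $n$ and every $X$ with $|X|\le3\eta n$,
$$\sum_{v\in X}\frac1{\deg v}\le\frac{3\Lambda|X|}{n}+\frac3n\sum_{i\le n}\frac{\mathbf 1\{1/d(y_i)>\Lambda\}}{d(y_i)}\le\frac16+\frac16 .$$

**Property (P2).** Take $\delta$ from Lemma 1 with $\alpha=\eta/2$, and put $\nu:=\min(\eta,\delta)/2$. Suppose that $X$ violates (P2). Let $Y$ be the set of nodes with fewer than $\nu n$ neighbors in $X$. Then $|X|+|Y|>(1-\nu)n$, so $|Y|\ge\eta n/2$. At most $\nu n^2$ ordered pairs in $X\times Y$ are edges.

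If the cut distance between $G_n$ and $W$ is less than $\delta/2$, there are sets $I,J$ of measures $|X|/n$ and $|Y|/n$ with $\int_{I\times J}W<\nu+\delta/2\le\delta$. This contradicts Lemma 1. By the sampling lemma, (P2) holds for all large $n$. ∎

### 4.3 Rewiring a good graph

In this subsection $G$ is a fixed $(\eta,\nu)$-good graph on $n$ nodes.

**Proposition 2.** *There are $K_0$ and $n_0$, depending only on $\eta$ and $\nu$, such that the following hold when $n\ge n_0$.*

1. *The graph $G$ is Hamiltonian.*
2. *If $v$ has degree $D$ and $H$ is a Hamilton cycle of $G-v$, then $G$ has a Hamilton cycle with at most $K_0+1+2\ell(n/D)$ edges outside $H$.*

Call a node *heavy* if its degree is at least $2\eta n$. Property (P1) has two consequences.

- **(a)** A nonempty set $X$ with $|X|\le3\eta n$ contains a node of degree at least $3|X|$.
- **(b)** At most $2\eta n/3$ nodes are not heavy.

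The first is immediate. For the second, apply (a) to a set of $\lfloor2\eta n/3\rfloor+1$ nodes that are not heavy.

A *virtual path* or *virtual cycle* is a Hamilton path or cycle of the complete graph on the nodes of $G$. Its edges need not belong to $G$. Degrees and adjacency always refer to $G$. The first lemma makes an end of a virtual path heavy, and the second closes a path whose two ends are heavy.

**Lemma 2.** *Let $P$ be a virtual path with ends $u$ and $w$, where $\deg u=D$. There is a virtual path $P'$ from a heavy node to $w$ such that $E(P')\setminus E(P)$ consists of at most $\ell(n/D)$ edges, all of them in $G$.*

*Proof.* Write the current path as $p_1\cdots p_n$, with $p_n=w$. If $p_j$ is a neighbor of $p_1$, then $p_{j-1}\cdots p_1p_j\cdots p_n$ is a virtual path. It has at most one new edge, namely $p_1p_j\in E(G)$. This rotation offers $\deg p_1$ distinct candidates $p_{j-1}$ for the new end. As long as the end is not heavy, we rotate to a candidate of largest degree.

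Let $D=D_0,D_1,\ldots$ be the degrees of the successive ends. Let $X_t$ be the set of candidates at step $t$. Then $|X_t|=D_t<2\eta n$, and every node of $X_t$ has degree at most $D_{t+1}$. By (a), $D_{t+1}\ge3D_t$. So the procedure stops, after $k$ rotations say, and we may assume $k\ge1$.

Since $\sum_{s<t}D_s\le D_t/2$, the disjoint sets
$$X_t':=X_t\setminus\bigcup_{s<t}X_s,\qquad 0\le t<k,$$
satisfy $|X_t'|\ge D_t/2$. Their union has at most $\frac32D_{k-1}<3\eta n$ nodes. Applying (P1) to this union gives
$$\sum_{t=0}^{k-1}\frac{D_t}{2D_{t+1}}\le\frac13 .$$
By the inequality of arithmetic and geometric means,
$$\frac Dn\le\frac{D_0}{D_k}=\prod_{t=0}^{k-1}\frac{D_t}{D_{t+1}}\le k^{-k}.$$
Hence $k\le\ell(n/D)$. ∎

**Lemma 3.** *There are $K_0$ and $n_0$, depending only on $\eta$ and $\nu$, with the following property. If $n\ge n_0$ and both ends of a virtual path $P$ are heavy, then there is a virtual cycle $C$ such that $E(C)\setminus E(P)$ consists of at most $K_0$ edges, all of them in $G$.*

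*Proof.* Label the nodes $1,\ldots,n$ along $P$. Put $a^+:=a+1$ for $a<n$, and $n^+:=1$. Write $a\to b$ if $a$ is adjacent to $b^+$. In this digraph, $a$ has out-degree $\deg a$ and in-degree $\deg a^+$. Put $t_0:=\lceil1/\nu\rceil+1$ and $c:=\eta\nu^{t_0}/3$.

**Step 1: many short walks.** We claim that if $|X|,|Y|\ge4\eta n/3$, then for some $t\le t_0$ there are at least $cn^t$ walks $a_1\to\cdots\to a_t$ with $a_1\in X$ and $a_t\in Y$.

Put $X_1:=X$, and let $X_{s+1}$ be the set of nodes with at least $\nu n$ in-neighbors in $X_s$. The map $b\mapsto b^+$ is a bijection. So (P2) gives $|X_{s+1}|\ge|X_s|+\nu n$ as long as $|X_s|\le(1-\eta)n$. Hence $|X_t|>(1-\eta)n$ for some $t\le t_0$, and then $|X_t\cap Y|\ge\eta n/3$. Choosing $a_t,a_{t-1},\ldots,a_1$ in this order gives at least $(\eta n/3)(\nu n)^{t-1}$ walks. This proves the claim.

**Step 2: many closed walks.** Put
$$X:=\{a: n\to a,\ a^+\text{ is heavy}\},\qquad Y:=\{b: b\to n,\ b\text{ is heavy}\}.$$
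The nodes $n$ and $1$ are heavy, so by (b) both sets have at least $4\eta n/3$ elements. Step 1 gives $t\le t_0$ and at least $cn^t$ walks $a_1\to\cdots\to a_t$ from $X$ to $Y$.

For each of these walks, apply Step 1 again, from the out-neighbors of $a_t$ to the in-neighbors of $a_1$. Both sets have at least $2\eta n$ elements. Keep the most frequent length of the second walk. We obtain $m$ with $t<m\le2t_0$, and at least $c_1n^m$ sequences $(a_1,\ldots,a_m)$, where $c_1:=c^2/t_0$, such that
$$a_1\to a_2\to\cdots\to a_m\to a_1,\qquad n\to a_1,\qquad a_t\to n.\tag{3}$$

**Step 3: a blow-up in disjoint intervals.** Split $\{1,\ldots,n-1\}$ into $L$ intervals, each with at most $2n/L$ elements. At most $mn^{m-1}+m^2n^m/L$ sequences have an entry equal to $n$ or two entries in the same interval. For a suitable $L=L(\eta,\nu)$ and large $n$, this is at most $c_1n^m/2$.

Hence there are distinct intervals $Q_1,\ldots,Q_m$ whose product contains at least $c_1n^m/(2L^m)$ solutions of (3). By Erdős's theorem, there are three-element sets $A_s\subseteq Q_s$ such that every element of $A_1\times\cdots\times A_m$ solves (3). Discard one element from each $A_s$ with $s>t$.

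**Step 4: reassembly.** Let $A:=\bigcup_sA_s$, and delete from $P$ the edges $aa^+$ with $a\in A$. What remains is a family of at most $3m+1$ segments, some possibly single nodes. We orient them in increasing order. Their last nodes form the set $A\cup\{n\}$, and their first nodes form the set $A^+\cup\{1\}$.

With indices modulo $m$, put $E_s:=A_s$ and $F_s:=A_{s+1}^+$, with the two exceptions
$$E_m:=A_m\cup\{n\},\qquad F_t:=A_{t+1}^+\cup\{1\}.$$
The sets $E_s$ partition the last nodes, and the sets $F_s$ partition the first nodes. By (3), every node of $E_s$ is adjacent in $G$ to every node of $F_s$. Moreover $|E_s|=|F_s|$: both equal $3$ if $s\le t$ or $s=m$, and both equal $2$ otherwise.

Form a directed multigraph on $\{1,\ldots,m\}$ with one arc from $s$ to $s'$ for each segment that starts in $F_s$ and ends in $E_{s'}$. Its in-degrees equal its out-degrees. Let $a<a'$ be consecutive elements of $A_s$. The intervals $Q_1,\ldots,Q_m$ are disjoint, so no element of $A$ lies between $a$ and $a'$. Thus $a^+,\ldots,a'$ is a segment, and it gives an arc from $s-1$ to $s$. The multigraph is therefore connected, and it has an Euler tour.

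Traverse the segments in the order of this tour. Each segment ends in some $E_s$ and the next one starts in $F_s$, so an edge of $G$ joins them. This gives the virtual cycle $C$, with $K_0:=6t_0+1$. ∎

*Proof of Proposition 2.* For item 1, take a virtual cycle with the fewest edges outside $G$. If it has such an edge, delete it. Apply Lemma 2 to both ends of the resulting path, and then apply Lemma 3. Only edges of $G$ are added, so the new virtual cycle has fewer edges outside $G$. This is a contradiction.

For item 2, orient $H$. The successors of the neighbors of $v$ form a set of $D$ nodes. By (a) or (b), one of them, say the successor $u'$ of $u$, is heavy or has degree at least $D$. Replace the edge $uu'$ by $uv$. This gives a Hamilton path of $G$ with ends $v$ and $u'$. By Lemma 2, each end can be made heavy with at most $\ell(n/D)$ new edges. Lemma 3 then closes the path. ∎

### 4.4 Proofs of the main results

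*Proof of item 1 of Theorem 1.* If $W$ is connected, combine Proposition 1 with item 1 of Proposition 2.

In general, let $C$ be a closed set of positive measure. Then $d\le\mu(C)$ a.e. on $C$, so $\int_Cd^{-1}\,d\mu\ge1$. By Condition B, there is a partition of $[0,1]$ into a largest possible finite number of closed sets of positive measure.

Restrict $W$ to one part $C$, normalize the measure, and identify $C$ with $[0,1]$. The resulting graphon is connected, by maximality. It satisfies Condition A, because $N(I)\subseteq C$ up to a null set whenever $I\subseteq C$. It satisfies Condition B, because its degree function is $d/\mu(C)$. The nodes in $C$, in their order of arrival, form a growing sample of it. So for large $n$ the nodes of $G_n$ in each part are spanned by one cycle. ∎

*Proof of Theorem 2.* Apply Proposition 1, and then item 2 of Proposition 2 with $v=v_n$. By (2), $n/D\le3/d(y_n)$. Since $\ell(3t)\le\ell(t)+1$, we may take $K:=K_0+3$. ∎

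*Proof of Corollary 1.* For large $n$ we have $R_n\le K+2\ell(1/d(y_n))$. Condition B gives $\sum_n\mu\{d<1/n\}<\infty$, so almost surely $1/d(y_n)\le n$ for large $n$. This proves the first bound. The second is the strong law of large numbers, since $\ell(1/d)\le1/d$. ∎

*Proof of Corollary 2.* If Condition A fails, the walk (1) satisfies $\liminf\mathbb P(S_n>0)\ge1/2$, so the $H$-property fails. Hence Condition A holds. The set $\{d=0\}$ is independent and has a null neighborhood, so it is null. As $d$ takes finitely many values a.e., $1/d$ is essentially bounded. Now apply Theorems 1 and 2. ∎

## 5 Line graphons and sharpness

### 5.1 Finite and infinite lines

Partition $[0,1]$, up to a null set, into finitely or infinitely many intervals $B_1,B_2,\ldots$. A *line graphon* is a positive constant on $B_1\times B_1$, is a positive constant on each $B_j\times B_{j+1}$ and on its mirror image, and is zero elsewhere. With finitely many intervals this is the definition in [3], with the blocks numbered from the self-loop. Let $n_j$ be the number of nodes of $G_n$ in $B_j$.

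**Lemma 4.** *For a line graphon, if $v_n$ lies in $B_J$, then $\operatorname{cost}(H,H')\ge J-1$ for all Hamiltonian decompositions $H$ of $G_{n-1}$ and $H'$ of $G_n$.*

*Proof.* Let $e_j$ be the number of edges of a decomposition between $B_j$ and $B_{j+1}$. Then $e_{j-1}+e_j=2n_j$ for $j\ge2$, and $e_j=0$ for large $j$. So, in passing from $H$ to $H'$, the numbers $e_j$ with $j\ge J$ do not change. The numbers $e_{J-1},e_{J-2},\ldots,e_1$ change by $+2,-2,+2,\ldots$. The increases add up to $2\lceil(J-1)/2\rceil\geq J-1$. ∎

In particular, the constant $K$ in Theorem 2 has to depend on $W$, already for finite lines: one can lengthen the line so that $J-1$ outgrows $2\ell(1/d)$ on the last block.

For $\beta>0$, let $L_\beta$ be the infinite line graphon that equals $1$ on its support and has
$$a_j:=\mu(B_j)=c_\beta\,(j!)^{-\beta},$$
where $c_\beta$ is a normalizing constant.

**Proposition 3.** *For every $\beta>0$, the graphon $L_\beta$ is connected, satisfies Condition A, and has the $H$-property. It satisfies Condition B if and only if $\beta>1$.*

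*Proof.* Connectedness is clear. An independent set $I$ meets $B_1$ in a null set. If it meets $B_j$ in positive measure, then $N(I)\supseteq B_{j-1}$, and $a_{j-1}>a_j$. Summing over these $j$ gives Condition A.

For $j\ge2$ we have $d=a_{j-1}+a_{j+1}$ on $B_j$. Hence $\int_{B_j}d^{-1}\,d\mu$ lies between $j^{-\beta}/2$ and $j^{-\beta}$. This settles Condition B.

It remains to prove the $H$-property. Suppose that $n_j\ge n_{j+1}$ for all $j$ and that $n_1\ge n_2+2$. We sweep as in [3], starting from the last nonempty block and matching the unmatched nodes of each $B_{j+1}$ into $B_j$. At least two nodes of $B_1$ remain, and they form a clique. So $G_n$ has a decomposition.

The inequality $n_1\ge n_2+2$ holds with probability tending to one. For the other inequalities, put $\rho_j:=a_{j+1}/a_j=(j+1)^{-\beta}$ and $\kappa:=(1-2^{-\beta/2})^2$. Markov's inequality applied to $n_{j+1}$ gives $\mathbb P(n_{j+1}>n_j)\le\rho_jna_j$. Applied to $\rho_j^{-(n_{j+1}-n_j)/2}$, it gives
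$$\mathbb P(n_{j+1}>n_j)\le\sqrt{\rho_j}\,\Big(1-\big(\sqrt{a_j}-\sqrt{a_{j+1}}\big)^2\Big)^n .$$
Therefore
$$\sum_j\mathbb P(n_{j+1}>n_j)\le\sum_j\sqrt{\rho_j}\,\min\{na_j,\ e^{-\kappa na_j}\}.$$
Since $a_{j+1}\le2^{-\beta}a_j$, the sum of the minima is bounded uniformly in $n$. Each minimum tends to zero as $n\to\infty$, and $\rho_j\to0$ as $j\to\infty$. So the right-hand side tends to zero. ∎

*Proof of items 1 and 2 of Theorem 3.* For item 1, take $L_1$ and apply Proposition 3 and Theorem 1.

For item 2, take $L_\beta$ with $\beta>1$ and $1/\beta>1-\varepsilon$. Let $\tau_J$ be the first $n$ with $y_n\in B_J$. Then $\mathbb P(\tau_J>J/a_J)\le e^{1-J}$, so almost surely $\tau_J\le J/a_J$ for large $J$. As $\log(J/a_J)\sim\beta J\log J$, we get $\ell(\tau_J)\le(\beta+o(1))J$. Now apply Lemma 4 at the times $n=\tau_J$. ∎

### 5.2 When is the factor 2 needed?

On a line, the graph itself forces the edges to change. We now give a graphon for which an unfavorable starting cycle forces twice as many changes.

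Fix $\beta>1$ with $2/\beta>2-\varepsilon$, and put $\zeta_j:=(j!)^{-\beta}/(1+2^{1-\beta})$. Choose decreasing sequences of intervals $U_1\supset U_2\supset\cdots$ and $Z_1\supset Z_2\supset\cdots$ such that $U_1$ and $Z_1$ partition $[0,1]$ and
$$\mu(Z_j)=\zeta_j,\qquad\mu(U_j)=2\zeta_{j+1}.$$
Let $W=1$ on $Z_1\times Z_1$, on each $(U_j\setminus U_{j+1})\times Z_j$, and on their mirror images. Let $W=0$ elsewhere.

This graphon is connected. An independent set $I$ of positive measure lies in $U_1$ up to a null set. If $j$ is the least index with $\mu(I\setminus U_{j+1})>0$, then
$$\mu(I)\le2\zeta_{j+1}<\zeta_j=\mu(N(I)).$$
So Condition A holds. Condition B holds because $\int d^{-1}\,d\mu\le1+\sum_j2(j+1)^{-\beta}$.

*Proof of item 3 of Theorem 3.* Let $n=\tau_J$ be the first index with $y_n\in U_J$. Let $u_j$ and $z_j$ be the numbers of nodes of $G_{n-1}$ in $U_j$ and $Z_j$.

**Step 1: the counts interlace.** Put $m_J:=J^{-2}/\mu(U_J)$. By the Borel–Cantelli lemma, almost surely
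$$m_J+1\le\tau_J\le J/\mu(U_J)\qquad\text{for large }J.$$
In particular $\tau_J\to\infty$ and $\ell(\tau_J)\le(\beta+o(1))J$.

For $j\ge2$, let $S_m$ be the number of the first $m$ nodes that lie in $U_{j-1}$, minus the number that lie in $Z_j$. This walk steps up with probability $2\zeta_j$ and down with probability $\zeta_j$. Since $3-2\sqrt2>1/6$, the process $2^{-S_m/2}e^{m\zeta_j/6}$ is a supermartingale. Hence
$$\mathbb P(S_m\le0\text{ for some }m\ge m_J)\le e^{-m_J\zeta_j/6}.$$
For $2\le j\le J-2$ we have $m_J\zeta_j\ge(J^3-J)/(2J^2)\ge J/3$. Since $\sum_JJe^{-J/18}<\infty$, almost surely for large $J$,
$$z_j+1\le u_{j-1}\qquad\text{for }2\le j\le J-2.\tag{4}$$

For large $J$, the graph $G_{n-1}$ is Hamiltonian by Theorem 1, and $2\le u_1<(n-1)/2$ by the strong law. A nonempty independent set that contains fewer than half the nodes of a cycle has more neighbors on the cycle than it has elements. All neighbors of the nodes in $U_j$ lie in $Z_j$. Hence
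$$u_j+1\le z_j\qquad\text{whenever }u_j\ge1.\tag{5}$$

**Step 2: the cycle $H$.** The *level* of a node is the largest $j$ such that it lies in $U_j\cup Z_j$. List the nodes of $G_{n-1}$ in $U_1$ as $p_1,p_2,\ldots$, and those in $Z_1$ as $q_1,q_2,\ldots$, both by decreasing level. By (5), $p_i$ is adjacent to $q_1,\ldots,q_{i+1}$. Joining each $p_i$ to $q_{\max(i-1,1)}$ and $q_{i+1}$ gives the path
$$\cdots\,q_4\,p_3\,q_2\,p_1\,q_1\,p_2\,q_3\,p_4\,q_5\,\cdots .$$
Both of its ends lie in the clique formed by the $q_i$. Close the path through the remaining $q_i$ to obtain a Hamilton cycle $H$ of $G_{n-1}$.

**Step 3: the cost.** Let $2\le j\le J-2$. For $i\le z_j$, the neighbors of $q_i$ on $H$ are $p_{\max(i-1,1)}$ and $p_{i+1}$. By (4), both lie in $U_{j-1}$. Of the $2z_j$ edges of $H$ at nodes in $Z_j$, exactly $2u_j$ go to $U_j$. So exactly $2z_j-2u_j$ go to $U_{j-1}\setminus U_j$.

Let $H'$ be any Hamiltonian decomposition of $G_n$. Since $v_n$ lies in $U_j$, the decomposition $H'$ has $2u_j+2$ edges between $U_j$ and $Z_j$. It therefore has at most $2z_j-2u_j-2$ edges between $Z_j$ and $U_{j-1}\setminus U_j$. So at least two edges of $H$ at nodes in $U_{j-1}\setminus U_j$ are removed.

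No edge has both ends in $U_1$, so these edges are distinct for different $j$. It follows that
$$\operatorname{cost}(H,H')\ge2(J-3)\ge(2/\beta-o(1))\,\ell(n).\qquad∎$$

## 6 Conclusions

A growing sample from a graphon eventually keeps a Hamiltonian decomposition exactly when the strict Hall condition holds and the reciprocal degree is integrable. For step-graphons this is the same as the $H$-property, but for infinite lines it is strictly stronger.

For connected graphons that satisfy both conditions, a Hamilton cycle can be carried along at bounded average cost. From an arbitrary current cycle, the cost of a step is eventually at most $(2+o(1))\log n/\log\log n$, and the constant $2$ is optimal over this class.

One question remains open. If the cycles may be chosen with future arrivals in mind, our results place the best constant for the whole class between $1$ and $2$. We expect that it is $1$, so that line graphons are extremal, but we have not proved this.
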